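# THE CHANGE THAT NEVER HAPPENED: THE PRICE OF SLOW RECORDING DRIFT IN GOAL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interface can pay for a recording change that does not occur. We study a categorical model in which a passive query observes the sum of a goal and a recording offset, while calibration observes the offset alone. We let the offset drift at a small rate $\mu$ during diagnosis and ask how quickly the stable-episode cost is recovered as $\mu\downarrow0$. The answer depends on the alphabet. With three or more symbols, the optimal cost per nat of confidence exceeds its stable value by $(\theta+o(1))/\log(1/\mu)$. We characterize $\theta>0$ by a variational problem and solve that problem for three and four symbols. The excess persists in episodes where, with probability tending to one, the offset never moves. With two symbols, feedback reduces the excess to order $\mu\log(1/\mu)$, whereas the best fixed query schedule still pays order $1/\log(1/\mu)$.

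## 1 INTRODUCTION

A recording channel that rarely changes can still supply excuses for a wrong goal. In the diagnostic model of Anonymous (2027), each wrong goal has two leading explanations of the data. One keeps the true recording offset and blames noise in the passive observations. The other shifts the offset to fit those observations and blames noise in calibration. An efficient controller buys just enough evidence against each, so the two explanations stay nearly tied.

The theory in that paper freezes the recording state during diagnosis. Its simulator lets the state jump at a small rate, in tasks with $k=2$ and $k=4$ symbols. How much does freezing the state hide, and does it hide the same amount in both tasks?

Put $\Gamma=\log(1/\mu)$. A real jump takes about $\Gamma$ queries to recognize, which suggests a relative overhead of order $\mu\Gamma$. A second effect is much larger. A wrong goal can switch between its two explanations at a log-likelihood penalty of about $\Gamma$. Noise separates two tied explanations by that amount in about $\Gamma^2$ queries. Evidence therefore leaks at rate $1/\Gamma$, whether or not the offset moves.

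A controller can resist by querying against whichever explanation is ahead. However, there are $k-1$ gaps, and the choice of query moves all of them in the same direction. We prove that this control removes the inverse-logarithmic loss exactly when $k=2$, and we determine the smallest achievable loss for every $k\ge3$.

## 2 Related Work

Sequential experimental design begins with Chernoff (1959). Unequal costs and controlled Markovian observations are treated by Nitinawarat and Veeravalli (2013). For a fixed hypothesis, Keener (1984) and Lalley and Lorden (1986) connect second-order efficiency to the control of log likelihood ratios, and Dragalin et al. (2000) obtain square-root corrections from tied alternatives. Our correction is linear in the required confidence and is caused by transitions between tied alternatives. The query model and its stable coefficient come from Anonymous (2027).

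Both of our scales have uncontrolled precedents. Rare transitions add order $\mu\log(1/\mu)$ to a hidden Markov entropy rate (Peres and Quas, 2011). The centered random-field Ising chain has an inverse-logarithmic free energy (Derrida and Hilhorst, 1983; Giacomin and Greenblatt, 2022; Collin et al., 2025). The closest result is Collin's (2024) asymptotic $\vartheta^2/(2J)$ for independent fields of variance $\vartheta^2$ and flip penalty $2J$. In our problem an experimenter chooses the field law adaptively and must oppose several coupled chains at once. The new results are the sharp optimum over all such choices, the alphabet dichotomy, and the separation from fixed schedules.

We borrow mollification of discrete subsolutions from Krylov (2000) and likelihood ratios with maximized denominators from universal inference (Wasserman et al., 2020). Harrison et al. (1985) and Majumdar and Bray (2010) apply conformal maps to related planar Brownian problems.

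## 3 Model: A Fixed Goal and a Drifting Offset

Let $k\ge2$, $n=k-1$, and $\mathcal J=\mathbb Z_k\setminus\{0\}$. The goal $g\in\mathbb Z_k$ is uniform and stays fixed. The initial offset $r_0\in\mathbb Z_k$ is independent of $g$ and has a known law $\rho$. This law represents retained evidence and may be a point mass.

**Queries and drift.** Passive observation $P$, calibration $R$, and confirmation $G$ have noiseless symbols $g+r$, $r$, and $g$. Query $\sigma$ costs $c_\sigma>0$. Just before it is answered, the offset jumps with probability $\mu c_\sigma$ to a uniformly chosen different value. The answer $Y_t$ is the noiseless symbol plus independent noise $\nu_t\in\mathbb Z_k$. The noise is zero with probability $p_\sigma\in(1/k,1)$ and takes each other value with probability $q_\sigma=(1-p_\sigma)/n$. Define

$$\eta_\sigma=\log\frac{p_\sigma}{q_\sigma},\qquad d_\sigma=(p_\sigma-q_\sigma)\eta_\sigma,\qquad v_\sigma=q_\sigma\eta_\sigma^2,$$

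$$\alpha=\frac{c_P}{d_P},\qquad \beta=\frac{c_R}{d_R},\qquad V=\alpha+\beta,\qquad v=\frac{v_P}{d_P}+\frac{v_R}{d_R}.$$

Thus $\alpha$ and $\beta$ are the prices of one nat of passive and calibration evidence. We assume $c_G/d_G>V$, since otherwise confirmation is at least as cheap and is unaffected by drift. Our policies never use $G$, so the results also hold when it is unavailable.

**Policies.** A policy chooses queries adaptively, possibly at random, stops after $N$ queries with total cost $C$, and returns a goal. It is $\delta$-correct if its error probability is at most $\delta$. Let $C^\star$ be the infimum of $\mathbb EC$ over such policies. Define $C^{\rm fix}$ in the same way, but require a deterministic query sequence. Stopping and the final answer may still depend on the data.

Write $L=\log(1/\delta)$ and $\Gamma=\log(1/\mu)$. For $\mu=0$ and fixed full-support $\rho$, the optimal cost is $VL+o(L)$ (Anonymous, 2027). Below, $\mu>0$ is sufficiently small and $L\ge\Gamma$. The alphabet, costs, and accuracies are fixed, and all estimates are uniform in $\rho$.

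## 4 What Does the Possibility of Drift Cost?

### 4.1 A SHARP INVERSE-LOGARITHMIC LAW

For $z\in\mathbb R^n$, let $\operatorname{osc}z=\max_jz_j-\min_jz_j$, and put $\mathcal D=\{z:\operatorname{osc}z<1\}$. Call $u\in C^\infty(\mathcal D)$ *admissible* if $u(z+s\mathbf1)=u(z)$ for every real $s$ and $-\beta\le\partial_ju\le\alpha$ for every $j$. Define

$$\lambda_n=\sup_{u\text{ admissible}}\ \inf_{\mathcal D}\ \tfrac12\Delta u,\qquad \theta_k=\frac{v\lambda_n}{2n}. \tag{1}$$

Informally, $\lambda_n$ is the least cost rate for keeping $n$ Brownian particles in a freely movable unit window, when downward and upward pushes have prices $\alpha$ and $\beta$. The proofs use only definition (1).

**Theorem 1 (Price of slow drift).** *Let $k\ge3$. As $\mu\downarrow0$ and $L/\Gamma^2\to\infty$,*

$$C^\star=VL+(\theta_k+o(1))\frac L\Gamma .$$

The lower bound evaluates an admissible function at the vector of evidence gaps (Appendix A). The upper bound steers their common component while a confinement rule handles their differences (Appendix B).

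The probability of any real jump is at most $\mu\mathbb EC$. Hence, when $\Gamma^2\ll L\ll1/\mu$, the full excess is paid although the offset almost never moves. Knowing the initial offset exactly does not reduce it.

### 4.2 EXACT COEFFICIENTS

Let

$$\phi_l(t)=\frac{\int_0^t(1-s^l)^{-2/l}\,ds}{\int_0^1(1-s^l)^{-2/l}\,ds}$$

be the Schwarz–Christoffel map from the unit disk onto the regular $l$-gon. For $0\le\tau\le1$, put

$$b_\tau(t)=t\,\frac{t^3+\tau}{1+\tau t^3},\qquad \varphi_\tau=\phi_3\circ b_\tau\circ\phi_6^{-1},\qquad I_\pm(\tau)=\int_0^1\bigl(1-\varphi_\tau(\pm x)\bigr)\,dx,$$

where $b_1(t)=t$.

**Theorem 2 (Three and four symbols).** *For every $k\ge3$,*

$$\tfrac14v\min(\alpha,\beta)\le\theta_k\le\tfrac14vV.$$

*Moreover,*

$$\theta_3=\frac{v\min(\alpha,\beta)}4,\qquad \theta_4=\frac{v\min(\alpha,\beta)}{4I_+(\tau)}.$$

*Here $\tau=1$ if the price ratio $\max(\alpha,\beta)/\min(\alpha,\beta)$ is at least two. Otherwise $\tau$ is any value for which $I_-(\tau)/I_+(\tau)$ equals that ratio, and such a value exists.*

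Appendix C constructs the optimizers. Numerically $I_+(1)\approx0.644$, so at price ratio two or more, $\theta_4\approx0.388\,v\min(\alpha,\beta)$. In that range, raising the cost of the dearer evidence leaves the drift coefficient unchanged.

### 4.3 THE BINARY EXCEPTION

**Theorem 3 (Feedback removes the binary singularity).** *Let $k=2$. Then*

$$V^2\mu\Gamma L-O(\Gamma+\mu L)\ \le\ C^\star-VL\ \le\ O(\Gamma+\mu\Gamma L). \tag{2}$$

*In contrast, as $\mu\downarrow0$ and $L/\Gamma^2\to\infty$,*

$$C^{\rm fix}-VL=\Theta(L/\Gamma). \tag{3}$$

If $\delta\downarrow0$ first, the excess per nat is therefore of order $\mu\log(1/\mu)$ with feedback and $1/\log(1/\mu)$ without it. No predetermined interleaving of observation and calibration closes this gap.

## 5 Policies That Attain the Bounds

Each policy has three stages. A short pilot proposes a goal. A trial gathers evidence against its rivals. A final test supplies any missing evidence and protects against a wrong pilot. The error guarantee holds for every goal and every initial offset.

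For $k=2$, the trial uses a Chernoff-type rule. It finds the most likely current offset under each goal, asks $P$ if the two offsets agree, and asks $R$ otherwise.

For $k\ge3$, the trial uses balanced batches of $P$ and $R$ queries. After each batch, a few additional queries move all evidence gaps by a common amount. A confinement rule selects that amount to minimize the long-run price of leaked evidence.

## 6 Discussion and Limitations

The results concern a fixed goal, a known drift rate, and symmetric categorical noise. They are asymptotic and make no numerical prediction for short query budgets. The general confinement rule comes from a fixed-point theorem, and we give no bound on the work needed to compute it. For $k\ge5$, the sharp coefficient is given by (1) without a closed form. For $k=2$, we determine the orders of both excess costs but not their leading constants.

## 7 Conclusion

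The stable-episode coefficient is the correct slow-drift limit, but the approach to it can be logarithmically slow. Most of the excess pays for ruling out changes that did not happen. Feedback removes the inverse-logarithmic term for binary goals and for no larger alphabet.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been formally verified or independently reviewed. No proof relies on a numerical calculation.

## A Evidence Accounting and Lower Bounds

Throughout, $c$ and $K$ are positive constants that may change between lines. They do not depend on $\mu$, $L$, $\rho$, or the policy. Every stopped process below has bounded increments for fixed $\mu$ and an integrable stopping time, which justifies summing conditional expectations.

Put

$$X_t(i)=\eta_{\sigma_t}\bigl(\mathbf1\{\nu_t=0\}-\mathbf1\{\nu_t=i\}\bigr).$$

For $i\ne0$, its mean under query $\sigma$ is $d_\sigma$. Modulo multiples of $\mathbf1$, the vector $(X_t(j))_{j\in\mathcal J}$ equals $-\eta_\sigma$ times the $j$th unit vector with probability $q_\sigma$ for each $j$, and is zero otherwise. Consequently:

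**Noise property.** The projections onto $\mathbf1^\perp$ of $(X_t(j))_j$ and $(-X_t(-j))_j$ each have mean zero and covariance $v_\sigma$ times the identity of $\mathbf1^\perp$.

### A.1 The evidence ledger

Fix a $\delta$-correct policy and a true goal $g$, and take expectations under that goal. We prove the lower bounds for each $g$. We may assume $\mathbb EC\le2VL$, since they are otherwise immediate. Thus $\mathbb EN=O(L)$. At additional cost $O(1)$, assume $N\ge1$. Write $\bar N_\sigma$ for the expected number of queries of type $\sigma$, and put $e_G=c_G-Vd_G>0$.

Let $Q_\sigma$ be the offset kernel and $P_\sigma$ the answer law. Define $F_0(g',x)=\rho(x)$ and

$$\widetilde F_t(g',x)=\sum_{x'}F_{t-1}(g',x')Q_{\sigma_t}(x\mid x'),\qquad F_t(g',x)=\widetilde F_t(g',x)P_{\sigma_t}(Y_t\mid g',x).$$

Then $F_t(g')=\sum_xF_t(g',x)$ is the likelihood of goal $g'$, up to policy factors common to all goals. Every entry of $Q_\sigma$ is at least $c\mu$. Hence, for $t\ge1$,

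$$\frac{\widetilde F_t(g',x)}{\widetilde F_t(g',x')}\le\frac K\mu,\qquad \frac{F_t(g',x)}{F_t(g',x')}\le\frac K\mu. \tag{4}$$

With $\ell_t=\prod_{s\le t}P_{\sigma_s}(Y_s\mid g,r_s)$, define

$$A_t(j)=\log\frac{\ell_t}{F_t(g+j,r_t)},\qquad B_t(j)=\log\frac{\ell_t}{F_t(g+j,r_t-j)}.$$

The gap vector $Z_t=(A_t(j)-B_t(j))_{j\in\mathcal J}$ lies in $[-\Gamma-K,\Gamma+K]^n$. Also, $A_1$ and $B_1$ are $O(\Gamma)$.

Let $\widehat P_t$ be the predictive answer law under $g$, obtained from $\widetilde F_t(g,\cdot)$. Then

$$H:=\mathbb E\log\frac{\ell_N}{F_N(g)}=\mathbb E\sum_{t\le N}D_{\rm KL}\bigl(P_{\sigma_t}(\cdot\mid g,r_t)\,\|\,\widehat P_t\bigr)\ge0. \tag{5}$$

The error under each goal is at most $k\delta$. Data processing through the event of returning $g$ gives $\mathbb E\log(F_N(g)/F_N(g+j))\ge\mathrm{kl}(1-k\delta,k\delta)=L-O(1)$, where $\mathrm{kl}$ is binary relative entropy. Therefore

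$$\mathbb EA_N(j),\ \mathbb EB_N(j)\ \ge\ L+H-O(1),\qquad j\in\mathcal J. \tag{6}$$

For $t\ge2$, write $\epsilon=\mu c_{\sigma_t}$ and split the update into three parts.

1. **Mixing.** Replace $F_{t-1}$ by $\widetilde F_t$. This adds $-\log(1-\epsilon)-U_t(j)$ to $A(j)$ and $-\log(1-\epsilon)-D_t(j)$ to $B(j)$, where $U_t(j),D_t(j)\ge0$.
2. **Jump.** Replace $r_{t-1}$ by $r_t$. With probability $1-\epsilon$ nothing changes. Otherwise $A$ and $B$ change by $O(\Gamma)$, by (4).
3. **Observation.** Query $P$ adds $X_t(j)$ to $A(j)$ only. Query $R$ adds $X_t(-j)$ to $B(j)$ only. Query $G$ adds $X_t(j)$ to both.

The bound on $Z$ holds after each part. Define the total leak and an error scale by

$$\Pi=\sum_{t=2}^N\sum_{j\in\mathcal J}\bigl(\alpha U_t(j)+\beta D_t(j)\bigr),\qquad \mathcal E=\Gamma+\mu\Gamma L.$$

Summing the updates and using (6) gives

$$\begin{aligned}d_P\bar N_P+d_G\bar N_G&\ge L+\mathbb E\textstyle\sum_tU_t(j)-O(\mathcal E),\\ d_R\bar N_R+d_G\bar N_G&\ge L+\mathbb E\textstyle\sum_tD_t(j)-O(\mathcal E).\end{aligned} \tag{7}$$

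Weight these inequalities by $\alpha$ and $\beta$, and average over $j$:

$$\mathbb EC\ge VL+e_G\bar N_G+\mathbb E\Pi/n-O(\mathcal E). \tag{8}$$

When $\mu\downarrow0$ and $L/\Gamma^2\to\infty$, we have $\mathcal E=o(L/\Gamma)$.

### A.2 Proof of Theorem 1: the lower bound

Fix $\varepsilon>0$ and an admissible $u$ with $\frac12\Delta u\ge\lambda>0$. Such functions exist by Appendix C.1. Set $W=2(1+\varepsilon)\Gamma$ and $\Psi=Wu(Z/W)$. For small $\mu$, the argument stays in a fixed compact convex subset of $\mathcal D/\mathbb R\mathbf1$, on which third derivatives of $u$ are bounded.

By the gradient constraints, mixing lowers $\Psi$ by at most $\sum_j(\alpha U_t(j)+\beta D_t(j))$. The jump changes its mean by $O(\mu\Gamma)$. Observation of $G$ leaves it unchanged. For $\sigma\in\{P,R\}$, the noise property and Taylor's theorem show that observation raises its mean by at least $\lambda v_\sigma/W-O(\Gamma^{-2})$.

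The range of $\Psi$ has length $O(\Gamma)$. Summing, and then using (7), yields

$$\begin{aligned}\mathbb E\Pi&\ge\frac\lambda W(v_P\bar N_P+v_R\bar N_R)-O(\mathcal E+L/\Gamma^2)\\&\ge\frac{\lambda v}W(L-d_G\bar N_G)-o(L/\Gamma).\end{aligned}$$

Insert this in (8). The term $e_G\bar N_G$ absorbs the term of order $\bar N_G/\Gamma$. Letting $\varepsilon\downarrow0$ and $\lambda\uparrow\lambda_n$ proves the bound. □

### A.3 Proof of Theorem 3: the adaptive lower bound

Let $k=2$ and omit the index $j=1$. The mixing losses are

$$U_t=\log\Bigl(1+\frac\epsilon{1-\epsilon}e^{Z_{t-1}}\Bigr),\qquad D_t=\log\Bigl(1+\frac\epsilon{1-\epsilon}e^{-Z_{t-1}}\Bigr).$$

Since $y_t:=\mu e^{|Z_t|}$ is bounded by (4),

$$cy_{t-1}\le\alpha U_t+\beta D_t\le Ky_{t-1}. \tag{9}$$

Mixing does not increase $|Z|$, and a jump exchanges $A$ and $B$. Together they increase the mean of $\alpha A+\beta B$ by at most $K\mu(1+|Z|)-c\mu e^{|Z|}\le O(\mu)$. Thus (6) gives

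$$\mathbb EC\ge V(L+H)+e_G\bar N_G-O(\Gamma+\mu L). \tag{10}$$

It remains to bound $H$. By (4), $H=\mathbb EA_N(0)-O(\Gamma)$. Observations do not change $A(0)$. Put $\Omega_t=F_t(g,r_t+1)/F_t(g,r_t)$. With $\Omega=\Omega_{t-1}$, the mean increment of $A(0)$ is

$$-(1-\epsilon)\log(1-\epsilon+\epsilon\Omega)-\epsilon\log\bigl(\epsilon+(1-\epsilon)\Omega\bigr)\ \ge\ \epsilon\log\frac1\epsilon-\epsilon\Omega-\sqrt{\epsilon\Omega}, \tag{11}$$

using $\log(1+x)\le\min(x,\sqrt x)$.

Let $\pi_t$ be the posterior probability of offset zero under $g$. Given the observed history, $\Omega_t$ has mean one, and $\sqrt{\Omega_t}$ has mean $\chi_t=2\sqrt{\pi_t(1-\pi_t)}\le1$. Mixing increases $\pi(1-\pi)$ by at most $\epsilon$. Bayes' rule then gives, for $\sigma_t\in\{P,R\}$,

$$\mathbb E[\chi_t\mid\text{observed past},\sigma_t]\le2\sqrt{p_{\sigma_t}q_{\sigma_t}}\,(\chi_{t-1}+2\sqrt\epsilon).$$

The prefactor is less than one. Bounding $\chi_t$ by one at confirmation steps and summing gives $\mathbb E\sum_{t\le N}\chi_t=O(1+\sqrt\mu L+\bar N_G)$. Query selection and stopping depend only on the observed history and independent randomness, so summing (11) yields

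$$H\ge\mu\Gamma\,\mathbb EC-O(\Gamma+\mu L+\sqrt\mu\,\bar N_G).$$

Substitute this in (10) and absorb the confirmation term. The result is $(1-V\mu\Gamma)\mathbb EC\ge VL-O(\Gamma+\mu L)$, which implies the lower bound in (2). □

### A.4 Proof of Theorem 3: the fixed-schedule lower bound

Run two independent copies of a fixed-schedule policy under the same goal, marking the second by primes. Let $S=\min(N,N')$. Both copies ask the same query at each time up to $S$. At a $P$ or $R$ observation, the increment of $Z-Z'$ therefore has mean zero and variance at least $c$.

Apply the three-part update to $(Z-Z')^2$, which is always $O(\Gamma^2)$. Mixing changes it by $O(\Gamma)(U+D+U'+D')$, and jumps change its mean by $O(\mu\Gamma^2)$. Summing up to $S$ gives

$$\mathbb E\Pi\ge\frac c\Gamma(\mathbb ES-\bar N_G)-O(\mathcal E). \tag{12}$$

Every predictive answer probability lies in $[q_\sigma,p_\sigma]$. Up to time $t_0=L/(2\max_\sigma\eta_\sigma)$, the likelihood ratio between the goals is thus at most $e^{L/2}$. Separating correct and incorrect answers gives

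$$\Pr_g(N\le t_0)\le2\delta e^{L/2}+2\delta\le\tfrac12.$$

Hence $\mathbb ES\ge t_0/4$. Equations (8) and (12) prove the lower bound in (3). □

## B Constructive Upper Bounds

### B.1 From trials to correct policies

A *trial* for candidate $g$ uses at most $O(L/\mu)$ queries and returns positive numbers $(e_j)_{j\in\mathcal J}$. We require $\mathbb E_{g+j,x}e_j\le1$, where the subscripts specify the true goal and any initial offset.

**Lemma 1 (Pilot and verification).** *Given a trial for each candidate,*

$$C^\star\le\max_{g,x}\mathbb E_{g,x}\Bigl[C_{\rm trial}+K\min\Bigl\{L,\sum_j(L-\log e_j)_+\Bigr\}\Bigr]+O(\Gamma+\mu L),$$

*where the expectation uses the trial for $g$. If all trials use the same deterministic finite query sequence, the bound also holds for $C^{\rm fix}$.*

*Proof.* A *pair* consists of $P$ followed by $R$ and reports the difference of their answers. Successive reports equal the goal plus i.i.d. noise that is independent of the past. The noise gives equal probability, at least $c$, to each nonzero value. Its probability at zero exceeds that probability by

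$$(p_P-q_P)(p_R-q_R)(1-\mu c_Rk/n)\ge c.$$

By Hoeffding's inequality, the plurality $\widehat g$ of $O(\Gamma)$ pairs is wrong with probability at most $\mu^2$.

Run the trial for $\widehat g$ and then take fresh pairs. Let $S_t(j)$ be their log likelihood ratio for $\widehat g$ against $\widehat g+j$. Return $\widehat g$ once $\log e_j+S_t(j)\ge L+\log2$ for all $j$. If this has not happened after $t_1$ pairs, return their plurality. Choose $t_1=O(L)$ so that the plurality of $t_1$ pairs errs with probability at most $\delta/2$.

If the true goal is $\widehat g+j$, then $e_j\exp S_t(j)$ is a nonnegative martingale with mean at most one. It reaches $2/\delta$ with probability at most $\delta/2$. The policy is therefore $\delta$-correct.

If $\widehat g$ is correct, each $S_t(j)$ has bounded increments and drift at least $c$. Summing Hoeffding tails bounds the expected number of final pairs by $O(1+\min\{L,\sum_j(L-\log e_j)_+\})$. A wrong pilot contributes $O(\mu^2L/\mu)$. Finally, if the trial sequence is fixed, so is the whole query sequence. □

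### B.2 Proof of Theorem 3: the adaptive upper bound

Compute the forward weights from a uniform initial offset, regardless of the actual one. Ask $P$ if the most likely offsets under the two goals agree, and ask $R$ otherwise, breaking ties arbitrarily. Put

$$e_1=\frac{F_t(g)}{2F_t(g+1)}.$$

Stop when $\log e_1\ge L$ or after $\lceil L/\mu\rceil$ queries. The likelihood from any fixed initial offset is at most twice the likelihood from the uniform one, so this is a trial.

Suppose $g$ is true. The three-part update, (5), and (9) remain valid, now starting from $Z_0=0$. Write $\mathcal R=1+\mu\Gamma\,\mathbb EN$. Keeping only the true offset path in $F_N(g)$ gives

$$H\le\log2-\mathbb E\sum_{t\le N}\log Q_{\sigma_t}(r_t\mid r_{t-1})=O(\mathcal R).$$

Call step $t$ *misled* if the offset selected under $g$ differs from $r_t$. Mixing preserves the order of the two weights. At a misled step, the predictive probability of the correct symbol is therefore at most $1/2$, and the corresponding term of (5) is at least $c$. The expected number of misled steps is $O(\mathcal R)$.

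Let $\widetilde Z$ be the gap after mixing and the jump, and put $\widetilde y=\mu e^{|\widetilde Z|}$. Since

$$e^{|\widetilde Z|}=\frac{(1-\epsilon)e^{|Z_{t-1}|}+\epsilon}{1-\epsilon+\epsilon e^{|Z_{t-1}|}},$$

we have $cy_{t-1}\le\widetilde y\le y_{t-1}$. At a step that is not misled, the rule asks $P$ only when $\widetilde Z\le0$ and $R$ only when $\widetilde Z\ge0$. With $\Lambda=e^{-X_t(1)}$, it follows that

$$y_t=\max\{\widetilde y\Lambda,\ \mu^2/(\widetilde y\Lambda)\},\qquad \mathbb E\Lambda=1,\qquad \mathbb E[\Lambda\log\Lambda]=d_{\sigma_t}.$$

The second entry in the maximum is $O(\mu)$.

Let $f(y)=y\log(K_1/y)$, with $K_1$ large enough that $f$ is nonnegative and increasing on the bounded range of these quantities. Conditional on the full past and $r_t$, a step that is not misled satisfies

$$\mathbb Ef(y_t)\le f(\widetilde y)-d_{\sigma_t}\widetilde y+O(\mu\Gamma)\le f(y_{t-1})-cy_{t-1}+O(\mu\Gamma).$$

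At a misled step, the final bound holds with an additional $O(1)$. Summing gives $\mathbb E\sum_{t\le N}y_{t-1}=O(\mathcal R)$. By (9) and the three-part update,

$$\mathbb E[\alpha A_N+\beta B_N]\ge\mathbb EC_{\rm trial}-O(\mathcal R).$$

The stopping overshoot is bounded, so (4) also gives $A_N,B_N\le\log(\ell_N/F_N(g))+L+O(\Gamma)$. Hence

$$\mathbb EC_{\rm trial}\le VL+O(\Gamma+\mu\Gamma\,\mathbb EN).$$

Since $N\le KC_{\rm trial}$ and $\mu\Gamma\to0$, this implies $\mathbb EN=O(L)$. By Markov's inequality, the trial reaches its query limit with probability $O(\mu)$. Lemma 1 now proves the upper bound in (2). □

### B.3 A confinement rule

We return to general $k$. First consider an *ideal block*, in which the true state is constantly $(g,x)$ and equals the state assumed by the trial. The trial can then read off the noise. Define

$$a_t(i)=\sum_{s\le t:\,\sigma_s=P}X_s(i),\qquad b_t(i)=\sum_{s\le t:\,\sigma_s=R}X_s(-i).$$

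A *batch* contains $\lceil\sqrt\Gamma/d_\sigma\rceil$ queries of each type $\sigma\in\{P,R\}$. Let $\xi\in\mathbb R^n$ be its contribution to $a-b$. The coordinates of $\xi$ are exchangeable, and

$$\|\xi\|_\infty=O(\sqrt\Gamma),\qquad \|\mathbb E\xi\|_\infty=O(1),\qquad \mathbb E\|\xi\|_\infty^4=O(\Gamma).$$

By the noise property, its projection onto $\mathbf1^\perp$ is centered with covariance $w$ times the identity, where $w=(1+o(1))v\sqrt\Gamma$.

Put $\gamma=\Gamma-\Gamma^{0.96}$, $\mathcal B=[-\gamma,\gamma]^n$, and $\psi(z)=\sum_j(\alpha z_j^++\beta z_j^-)$. Let $\operatorname{clip}$ denote coordinatewise projection onto $\mathcal B$.

**Lemma 2 (Discrete confinement).** *Let $k\ge3$. There are an $O(1)$-Lipschitz function $u$ and a number $h\le(1+o(1))w\lambda_n/(2\Gamma)$ with the following property. For each $y\in\mathcal B$ and $z=y+\xi$, one can choose $|s|\le\|\xi\|_\infty$ such that*

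$$y'=\operatorname{clip}(z+s\mathbf1),\qquad \kappa=z+s\mathbf1-y'$$

*satisfy*

$$u(z)+h=\psi(\kappa)+\mathbb Eu(y'+\xi'), \tag{13}$$

*where the expectation is over an independent batch increment $\xi'$.*

*Proof.* Let $\mathcal U$ consist of the functions on $\mathbb R^n$ that are invariant along $\mathbf1$ and satisfy $u(z)-u(z')\le\psi(z-z')$. If $u\in\mathcal U$, so is $\bar u(z)=\mathbb Eu(z+\xi')$. Define

$$\mathcal Tu(z)=\min_{s\in\mathbb R,\ y'\in\mathcal B}\{\psi(z+s\mathbf1-y')+\bar u(y')\}.$$

Subadditivity of $\psi$ shows that $\mathcal T$ preserves $\mathcal U$. It is continuous for locally uniform convergence because $\mathcal B$ and $\xi'$ are bounded. The set $\{u\in\mathcal U:u(0)=0\}$ is convex and, by Arzelà–Ascoli, compact. The Schauder–Tychonoff theorem gives a fixed point of $u\mapsto\mathcal Tu-\mathcal Tu(0)$. Thus $\mathcal Tu=u+h$ for some $u$ and $h$.

In terms of $\kappa=z+s\mathbf1-y'$, the objective is $\psi(\kappa)+\bar u(z-\kappa)$. Since $\bar u\in\mathcal U$, moving coordinates of $\kappa$ toward zero cannot increase it. Clipping is therefore optimal for each $s$. If $s>\|\xi\|_\infty$, reducing $s$ to $\|\xi\|_\infty$ decreases the clipped amounts and keeps them nonnegative. The case $s<-\|\xi\|_\infty$ is symmetric. This proves (13).

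When $\operatorname{osc}z\le2\gamma$, the choice $\kappa=0$ is feasible, so $\bar u(z)-u(z)\ge h$. Fix $\varepsilon\in(0,1)$, and convolve $u$ with a fixed smooth probability kernel rescaled to $[-\varepsilon\gamma,\varepsilon\gamma]^n$. The result $u_\varepsilon$ belongs to $\mathcal U$ and has third derivatives $O_\varepsilon(\Gamma^{-2})$. It satisfies the same inequality when $\operatorname{osc}z\le W:=2(1-\varepsilon)\gamma$. On that set, Taylor's theorem gives

$$\tfrac w2\Delta u_\varepsilon\ge h-O_\varepsilon(\Gamma^{-5/4}).$$

The function $z\mapsto u_\varepsilon(Wz)/W$ is admissible. Hence $h\le w\lambda_n/W+O_\varepsilon(\Gamma^{-5/4})$. The first term has order $\Gamma^{-1/2}$, and $\varepsilon$ is arbitrary. □

### B.4 Evidence collected in one block

Assume $L/\Gamma^2\to\infty$. Choose an integer $M$ and put $T=L/M$ so that

$$M\to\infty,\qquad T/\Gamma^2\to\infty,\qquad T\le\Gamma^2\log\Gamma.$$

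For example, take $M=\lceil\max\{\sqrt L/\Gamma,\ L/(\Gamma^2\log\Gamma)\}\rceil$. Fix $\varepsilon>0$ and give each block the budget

$$C_0=VT+(\theta_k+\varepsilon)T/\Gamma.$$

**Procedure.** Start at $y_0=0$. After batch $i$, apply Lemma 2 to $y_{i-1}+\xi_i$, obtaining $s_i$, $y_i$, and $\kappa_i$. Apply the rule in coordinates relabeled by one uniform random permutation, drawn at the start of the block.

Next ask *steering queries*. Each steering $P$ counts $+d_P$ and each steering $R$ counts $-d_R$. Move their cumulative total toward $s_1+\dots+s_i$ until it is within $d_P+d_R$ of that target. This needs $O(1+\|\xi_i\|_\infty)$ queries. Then start the next batch. End the block as soon as its cost reaches $C_0$.

**Price of clipping.** The number of batches begun is at most a deterministic $i_0=(1+o(1))T/\sqrt\Gamma$. Extend the batch sequence virtually to $i_0$, and put

$$\Pi_j=\sum_{i\le i_0}\bigl(\alpha\kappa_i(j)^++\beta\kappa_i(j)^-\bigr).$$

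Telescoping (13) expresses $\sum_j\Pi_j$ as $i_0h+O(\Gamma)$ plus a martingale of variance $O(i_0\sqrt\Gamma)=O(T)$. Exchangeability and the random permutation give all $\Pi_j$ the same law. Therefore

$$\mathbb E\Pi_j\le(\theta_k+o(1))T/\Gamma,\qquad \mathbb E\Pi_j^2=O(T^2/\Gamma^2). \tag{14}$$

Define the block certificate

$$e_j=\frac{\prod_sP_{\sigma_s}(Y_s\mid g,x)}{\max_{x'}F^{x'}(g+j)}, \tag{15}$$

where $F^{x'}$ is the block likelihood in the drifting model started at offset $x'$. Since answer probabilities are bounded below, $|\log e_j|=O(T)$ for every transcript.

**Lemma 3 (Block evidence).** *In an ideal block, with probability $1-O(\Gamma^{-10})$, the terminal values satisfy*

$$V\log e_j\ge\alpha a(j)+\beta b(j)-\Pi_j-O(\Gamma)\qquad\text{for all }j\in\mathcal J.$$

*Proof.* Put $\zeta=\Gamma^{0.95}$, and let $i(t)$ count the batches completed by time $t$. We first show that two properties hold with the stated probability.

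**(i)** At every time, $\|a_t-b_t-\sum_{i\le i(t)}\kappa_i\|_\infty\le\gamma+\zeta$.

This vector is $y_{i(t)}+O(\sqrt\Gamma)$ plus the centered noise of the steering queries. By Hoeffding's inequality, all batches satisfy $\|\xi_i\|_\infty\le\Gamma^{1/3}$ except with probability $O(Te^{-c\Gamma^{1/6}})$. There are then at most $\Gamma^{1.85}$ steering queries. By the maximal Azuma inequality, the cumulative noise of the first $\Gamma^{1.85}$ such queries stays below $\zeta/2$ except with probability $O(e^{-c\Gamma^{0.05}})$.

**(ii)** For $m\notin\{0,-j\}$, the increment of $a(j+m)+b(-m)-a(j)$ over every interval is at least $-\zeta$.

The conditional drift is zero at a $P$ query and $d_R$ at an $R$ query. An interval of $l$ queries contains at least $cl-O(\sqrt\Gamma)$ queries of type $R$. Azuma's inequality bounds failure on that interval by $\exp\{-c(l+\zeta)^2/l\}\le e^{-c\zeta}$. There are $O(T^2)$ intervals.

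Assume (i) and (ii). Write a rival's offset path as $x+m_s$. Its log-likelihood deficit $\mathcal S(m)$ is the sum over $s$ of the time-$s$ increment of $a(j+m_s)+b(-m_s)$. Let $\#m$ count its switches. For the realized query sequence and any law of the first offset, the transition weights satisfy

$$\sum_m\Pr(m)\,e^{(\gamma+2\zeta)\#m}\le(1+K\mu e^{\gamma+2\zeta})^{O(T)}\le2.$$

Expanding the denominator of (15) over paths gives

$$\log e_j\ge\min_m\{\mathcal S(m)+(\gamma+2\zeta)\#m\}-\log2.$$

Replace every value outside $\{0,-j\}$ by zero. This creates no switches. By (ii), applied to each constant run, it increases $\mathcal S$ by at most $\zeta(\#m+1)$. Hence

$$\log e_j\ge\min_{m_s\in\{0,-j\}}\{\mathcal S(m)+(\gamma+\zeta)\#m\}-\zeta-\log2.$$

Set

$$\widehat A_t=a_t(j)-\sum_{i\le i(t)}\kappa_i(j)^+,\qquad \widehat B_t=b_t(j)-\sum_{i\le i(t)}\kappa_i(j)^-.$$

By (i), $|\widehat A_t-\widehat B_t|$ never exceeds the switching penalty $\gamma+\zeta$. Induction on $t$ shows that a two-valued path has penalized score at least $\widehat A_t$ if it ends at zero, and at least $\widehat B_t$ if it ends at $-j$. Finally,

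$$V\min(\widehat A,\widehat B)\ge\alpha\widehat A+\beta\widehat B-O(\Gamma)\ge\alpha a(j)+\beta b(j)-\Pi_j-O(\Gamma).\qquad\square$$

### B.5 Proof of Theorem 1: the upper bound

The trial runs $M$ blocks. Before each block, it chooses $x$ as the plurality of $O(\Gamma)$ calibration queries, enough to err with probability at most $\mu$ when there is no jump. It then runs the block as though the state were $(g,x)$.

For each $j$, return the product of the certificates (15). The numerator of (15) is a probability law on block transcripts. Under goal $g+j$, each certificate therefore has conditional mean at most one, given the past and the true starting offset. The product defines a valid trial, whose cost is

$$M(C_0+O(\Gamma))=VL+(\theta_k+\varepsilon+o(1))L/\Gamma.$$

Suppose $g$ is true. Couple the blocks to independent ideal blocks using the same noise variables and permutations. A block agrees with its ideal copy unless calibration fails or the offset jumps. This has probability $O(\mu T)$. Call a block *bad* if it disagrees with its copy or the event of Lemma 3 fails. Each block is bad with probability $O(\Gamma^{-10})$.

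In an ideal block, $\alpha a_t(j)+\beta b_t(j)$ minus the accumulated cost is a martingale with bounded increments. Its terminal value $\mathcal M_j$ has mean zero and variance $O(T)$. Indexing blocks by $l$, Lemma 3 gives

$$V\Bigl(L-\sum_l\log e_j^{(l)}\Bigr)\le\sum_l\Bigl[\Pi_j^{(l)}-\mathcal M_j^{(l)}+K\Gamma-(\theta_k+\varepsilon)\frac T\Gamma\Bigr]+KT\sum_l\mathbf1\{l\text{ is bad}\}.$$

By (14), the bracketed variables eventually have nonpositive mean. They are independent, with variance $O(T^2/\Gamma^2)$. The expected positive part of the right side is thus

$$O(\sqrt M\,T/\Gamma+L\Gamma^{-10})=o(L/\Gamma).$$

Apply Lemma 1 and let $\varepsilon\downarrow0$. □

### B.6 Proof of Theorem 3: the fixed-schedule upper bound

Let $k=2$. Replace the shifts of Lemma 2 by the constant $s_i=-\mathbb E\xi=O(1)$. The trial's entire query sequence is then deterministic and independent of the candidate. With $\bar\xi_i=\xi_i-\mathbb E\xi$, clipping gives $y_i^2\le(y_{i-1}+\bar\xi_i)^2-2\gamma|\kappa_i|$. Summing,

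$$2\gamma\sum_{i\le i_0}|\kappa_i|\le\sum_{i\le i_0}\bar\xi_i^{\,2}+2\sum_{i\le i_0}y_{i-1}\bar\xi_i.$$

The right side has $L^2$ norm $O(T+\Gamma\sqrt T)=O(T)$. Thus (14) holds with a sufficiently large constant in place of $\theta_k$. Use that constant in the budget. Lemma 3 and Appendix B.5 then apply unchanged and give $C^{\rm fix}\le VL+O(L/\Gamma)$. □

## C Proof of Theorem 2

Reflection $z\mapsto-z$ exchanges $\alpha$ and $\beta$ in the definition of $\lambda_n$. Assume $\alpha\le\beta$.

### C.1 General bounds and three symbols

For $n\ge2$, let $\bar z$ be the coordinate mean. The function

$$u(z)=\frac{\alpha n}{2(n-1)}\sum_j(z_j-\bar z)^2$$

is admissible and has $\frac12\Delta u=n\alpha/2$. Conversely, for any admissible $u$, the integral of $\partial_j^2u$ along a coordinate segment is at most $V$. Integrating over cubes increasing to $(0,1)^n$ gives $\lambda_n\le nV/2$. These are the general bounds.

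For $n=2$, an admissible function has the form $f(z_1-z_2)$ with $|f'|\le\alpha$ on $(-1,1)$. Since $\frac12\Delta u=f''$, its infimum is at most $\alpha$. Therefore $\lambda_2=\alpha$, which gives $\theta_3$.

### C.2 Construction for four symbols

Let $\omega=e^{2\pi i/3}$ and identify $\mathbb R^3/\mathbb R\mathbf1$ with $\mathbb C$ through $w=z_1+\omega z_2+\omega^2z_3$. Then $\mathcal D$ becomes the regular hexagon with vertices at the sixth roots of unity. The operator $\partial_j$ differentiates along $\omega^{j-1}$, and $\Delta$ is $3/2$ times the planar Laplacian.

Each $\phi_l$ extends to a homeomorphism of the closed disk onto the closed polygon and fixes the $l$th roots of unity. Thus $\varphi=\varphi_\tau$ is holomorphic in the hexagon, continuous on its closure, and takes values in the triangle with vertices $1,\omega,\omega^2$. It commutes with conjugation and with multiplication by $\omega$.

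Let $\Phi''=\varphi$ with $\Phi(0)=\Phi'(0)=0$, and put

$$u_0(w)=\tfrac12|w|^2-\operatorname{Re}\Phi(w).$$

This function is symmetric in $z_1,z_2,z_3$, is $C^2$ up to the boundary, and satisfies $\frac12\Delta u_0=3/2$. Its second derivative in complex directions $e,e'$ is

$$\operatorname{Re}(e\,\overline{e'}-ee'\varphi). \tag{16}$$

Since $|\varphi|\le1$, it is convex.

Consider the edge $z=(1,x,0)$, $0\le x\le1$. Its coordinate permutations cover the boundary. Write $f_j(x)=\partial_ju_0(1,x,0)$. Convexity and symmetry give $f_1\ge f_2\ge f_3$. Integrating (16) from the origin and using symmetry gives

$$f_1(0)=I_+(\tau),\qquad f_3(1)=-I_-(\tau).$$

Along the edge, (16) gives

$$f_1'=-\tfrac12-\operatorname{Re}(\omega\varphi)\le0,\qquad f_3'=-\tfrac12-\operatorname{Re}\varphi\le0. \tag{17}$$

All three partial derivatives therefore lie in $[-I_-,I_+]$ on the boundary. They are harmonic, so the same holds inside.

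The first expression in (17) vanishes when $\varphi\in[1,\omega]$, and the second when $\varphi\in[\omega,\omega^2]$. Our edge corresponds under $\phi_6^{-1}$ to the unit-circle arc with arguments from $0$ to $\pi/3$. There are two cases.

- If $\tau<1$, the argument of $b_\tau$ increases from $0$ to $4\pi/3$ along this arc. Thus $\varphi$ traverses $[1,\omega]$ and then $[\omega,\omega^2]$. On the first part $f_1=I_+$, and on the second $f_3=-I_-$.
- If $\tau=1$, then $\varphi$ stays in $[1,\omega]$, so $f_1=I_+$ on the whole edge.

For $\tau=1$, the identities $f_1(1)=f_2(1)$ and $f_1+f_2+f_3=0$ give $I_-=2I_+$. For $\tau=0$, the function $\varphi$ is even, so $I_-=I_+$. Both integrals are positive and, by dominated convergence, continuous in $\tau$. Their ratio therefore takes every value in $[1,2]$.

Choose $\tau$ as in the theorem and set $u=\alpha u_0/I_+(\tau)$. This function is admissible and has $\frac12\Delta u=3\alpha/(2I_+)$. At every boundary point, either a maximal coordinate has $\partial_ju=\alpha$, or a minimal coordinate has $\partial_ju=-\beta$.

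### C.3 Optimality

Suppose an admissible $\widetilde u$ has $\inf\frac12\Delta\widetilde u>3\alpha/(2I_+)$. For $\varrho<1$ close enough to one, the function $\widehat u(z)=\widetilde u(\varrho z)$ is smooth near the closed hexagon and still has Laplacian strictly greater than that of $u$. Its partial derivatives lie strictly between $-\beta$ and $\alpha$.

The strictly subharmonic function $\widehat u-u$ attains its maximum on the boundary. At that point, slightly lower a maximal coordinate with $\partial_ju=\alpha$, or slightly raise a minimal coordinate with $\partial_ju=-\beta$. This stays in the closed hexagon and strictly increases $\widehat u-u$, a contradiction.

Hence $\lambda_3=3\alpha/(2I_+(\tau))$, and (1) gives the stated value of $\theta_4$. □
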